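\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Multiple outliers and sharp stability bounds for directed Chung--Lu networks\\ with anticorrelated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-zero mean interaction is usually expected to add one real outlier to the spectrum of a weighted directed network, at a position controlled by the degree heterogeneity $s^2$. We determine how far this picture survives when reciprocal weights have correlation $\Gamma\neq0$. We treat Chung--Lu networks with bounded weights, expected degrees comparable to their mean $p\gg\ln^4N$, and a scaled mean weight $\mu$ larger than the scaled standard deviation $\sigma$. For $\Gamma<0$ and $s>0$, we prove that the possible numbers of outliers are exactly the odd numbers below $1+2\mu^2s^2/\sigma^2$. The largest real part of an eigenvalue lies between $\mu+\Gamma\sigma^2/\mu$ and $\mu(1+s^2)+\Gamma\sigma^2/\mu$, and neither bound can be improved. The leading outliers can be a complex pair if and only if $s^2>2+\Gamma\sigma^2/\mu^2$. When $\mu$, $\sigma$ and the degree distribution are free to vary, every conjugation-symmetric configuration of an odd number of points in the right half-plane occurs as the set of outliers. For $\Gamma>0$, we find the largest possible number of outliers to within two.
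\end{abstract}

\maketitle

\section{Introduction}
The stability of a large system with random interactions is decided by the rightmost eigenvalue of a random matrix \cite{may,allesina}. Suppose that the interactions have scaled mean $\mu$, scaled variance $\sigma^2$ and reciprocal correlation $\Gamma$. If all components are statistically equivalent, most eigenvalues fill an ellipse \cite{sommers}. For $|\mu|>\sigma$ there is one further eigenvalue, at $\mu+\Gamma\sigma^2/\mu$ \cite{tao,orourke}.

Baron \cite{baron} extended this description to well-connected networks with a general degree distribution. He derived self-consistent equations for the bulk region and for the outlier, which he took to be unique. In terms of the degree heterogeneity $s^2$, he obtained
\begin{align}
\lambda_{\rm outlier}=\mu(1+s^2)\quad(\Gamma=0),\qquad
\lambda_{\rm outlier}\approx(1+s^2)\Big(\mu+\frac{\Gamma\sigma^2}{\mu}\Big)\quad(s\text{ small}).\label{baronlaws}
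\end{align}
The first law is universal, in that it involves no other feature of the degree distribution. The second is perturbative. Poley, Galla and Baron \cite{poley} later carried out such an expansion for general weakly structured matrices, and again found at most one outlier. Related work covers undirected networks \cite{nadakuditi}, directed random graphs \cite{neri,hazra}, and the detection of a spike in symmetric noise with a product variance profile \cite{ferreira}. It leaves open what $s^2$ implies about the outliers, without any expansion, once $\Gamma\ne0$.

In other ensembles, a rank-one perturbation is known to be capable of creating several outliers. They can appear in the gaps of a Hermitian spectrum \cite{bgn,bbcf}, or in the complex plane when a Hermitian matrix receives a non-Hermitian spike \cite{rochet}. Complex leading eigenvalues have also been found for block-structured means \cite{barongalla} and for sparse predator--prey networks \cite{mambuca}. We are not aware of an earlier bound on the number of outliers in Baron's ensemble, or of an example in it with more than one.

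Here we find the limits of any description based on $s^2$. We work with bounded weights, expected degrees comparable to their mean $p\gg\ln^4N$, and $\mu>\sigma$. For $\Gamma<0$, the universal law in Eq.~(\ref{baronlaws}) becomes an inequality for the \emph{sum} of all outliers. From this we obtain the exact list of possible numbers of outliers, the best bounds on the leading eigenvalue, and the exact heterogeneity beyond which the leading outliers can be complex. The main tool is a change of variable for the degree distribution, under which the outlier equation becomes linear.

Section~\ref{sec:ens} defines the ensemble, and Section~\ref{sec:calc} connects its eigenvalues with the self-consistent equations. Section~\ref{sec:gen} gives the linear outlier equation and the sum rule. Section~\ref{sec:count} concerns the number and arrangement of the outliers, and Section~\ref{sec:stab} their effect on stability. Section~\ref{sec:out} lists what remains open. All proofs are in the Supplemental Material (SM) below.

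\section{Random matrix ensemble}\label{sec:ens}
By a \emph{degree distribution} we mean a probability measure $\nu$ with mean $1$ and compact support in $(0,\infty)$. It is the law of the rescaled degree $x=k/p$. We write $\langle\cdot\rangle$ for the average over $\nu$, so that the heterogeneity is $s^2=\langle x^2\rangle-1$.

Take numbers $x_1,\dots,x_N\in\supp\nu$ whose empirical distribution tends to $\nu$. Each pair $i<j$ is linked independently with probability $px_ix_j/N$, assumed to be at most $1$ \cite{chunglu}. On a link we set
\begin{align}
a_{ij}=\frac{\mu}{p}+\frac{\sigma u_{ij}}{\sqrt p},\qquad a_{ji}=\frac{\mu}{p}+\frac{\sigma u_{ji}}{\sqrt p},
\end{align}
with $\sigma>0$. All other entries of $a$ vanish. The pairs $(u_{ij},u_{ji})$ are independent of the network and of each other. They are copies of a fixed bounded real pair with zero means, unit variances and covariance $\Gamma\in[-1,1]$.

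We let $N\to\infty$ with $p/\ln^4N\to\infty$, keeping $\nu,\mu,\sigma,\Gamma$ fixed. An event holds \emph{with high probability} if its probability tends to $1$ in this limit. Replacing $a$ by $-a$ changes the sign of $\mu$, so we take $\mu>0$.

\section{Calculating the outlier eigenvalues}\label{sec:calc}
Let $\Omega$ be the set of $\omega\in\mathbb C$ for which there is an $A\in\mathbb C$ such that the function
\begin{align}
F(x)=\frac{x}{\omega-\Gamma\sigma^2xA}
\end{align}
is finite on $\supp\nu$ and satisfies
\begin{align}
A=\langle F\rangle,\qquad S\equiv\sigma^2\langle|F|^2\rangle<1.\label{dyson}
\end{align}
The set $\Omega$ is open, and $A$ is unique and analytic on it (SM Section~\ref{s:rm}). We call the complement of $\Omega$ the \emph{bulk region}. Replacing the inequality by $S=1$ gives the equation for its boundary in Ref.~\cite{baron}, Eq.~(10).

An \emph{outlier} is a point $\lambda\in\Omega$ at which
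\begin{align}
1-\mu B(\lambda)=0,\qquad B\equiv\langle xF\rangle.\label{outdef}
\end{align}
This is Eq.~(21) of Ref.~\cite{baron}. We always count outliers with their multiplicity as zeros. They correspond to eigenvalues of the network itself, with no annealed approximation.

\begin{theorem}\label{t:rm}
Consider the ensemble of Section~\ref{sec:ens}. A fixed closed subset of $\Omega$ that contains no outlier contains no eigenvalue of $a$, with high probability. A sufficiently small fixed disc around an outlier of multiplicity $q$ contains exactly $q$ eigenvalues of $a$, with high probability.
\end{theorem}

All counts below refer to eigenvalues outside the bulk region. We neither prove nor use any statement about the eigenvalue density inside it.

For $\Gamma=0$ one has $F=x/\omega$. The bulk region is then the disc of radius $\sigma\sqrt{1+s^2}$, and the only possible outlier is $\mu(1+s^2)$, as in Ref.~\cite{baron}.

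\section{General results}\label{sec:gen}
\subsection{A linear outlier equation}
Every degree distribution determines a positive measure $\kappa$ on $(0,\infty)$ through
\begin{align}
\Big\langle\frac{x}{w+x}\Big\rangle^{-1}=w+H(w),\qquad H(w)=1+\int\kappa(dy)\,\frac{w}{w+y}.\label{kappa}
\end{align}
The total mass of $\kappa$ is $s^2$, and its support lies between the smallest and largest rescaled degrees. Conversely, every positive measure with $n-1$ atoms in $(0,\infty)$ comes from a degree distribution with $n$ atoms. For a dichotomous distribution on $\{x_1,x_2\}$, one finds $\kappa=s^2\delta_{x_1x_2}$.

Let $\Gamma\ne0$ and put
\begin{align}
\beta=-\Gamma\sigma^2/\mu.
\end{align}
We show in SM Section~\ref{s:eq} that every outlier is a zero of
\begin{align}
\Phi(\lambda)=\lambda-\Big(\mu+\frac{\Gamma\sigma^2}{\mu}\Big)-\mu\int\kappa(dy)\,\frac{\lambda(\lambda+\beta)}{\lambda(\lambda+\beta)+\mu\beta y}.\label{Phi}
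\end{align}
The unknown $A$ has disappeared, and the network enters linearly.

For $\kappa=0$ we recover the homogeneous outlier. If all degrees are close to $p$, then $\kappa$ is concentrated near $y=1$, and one iteration of $\Phi=0$ gives the second law in Eq.~(\ref{baronlaws}). However, a small value of $s^2$ does not force $\kappa$ to lie near $y=1$. Hubs, for example, place its mass at large $y$.

\subsection{Universal threshold and sum rule}
\begin{theorem}\label{t:sum}
Let $-1\le\Gamma<0$ and $\mu>\sigma$, and let $\nu$ be any degree distribution with $s>0$.

(a) The outliers are exactly the zeros of $\Phi$ in the half-plane
\begin{align}
\re\lambda>\frac{(1+\Gamma)\sigma^2}{2\mu}.\label{line}
\end{align}

(b) Their number is odd, say $2r+1$, and
\begin{align}
\sum_{j=1}^{2r+1}\lambda_j\le\mu(1+s^2)+(r+1)\frac{\Gamma\sigma^2}{\mu}.\label{sumrule}
\end{align}
Equality holds if $\nu$ has exactly $r+1$ atoms.

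(c) Real outliers satisfy $\mu-\beta<\lambda<\mu(1+s^2)-\beta$. Non-real outliers satisfy $\re\lambda<(\mu s^2-\beta)/2$.
\end{theorem}

The bulk region depends on the whole degree distribution. Nevertheless, by part (a), complex outliers always emerge from it on the same vertical line.

As an example, take $\Gamma=-1/2$, $\sigma=1$ and $\mu=2$. Let one node in $101$ have degree $11p$, and let the rest have degree $0.9p$. Then $s^2=1$, and $\Phi=0$ becomes
\begin{align}
\big(\lambda-\tfrac74\big)\big(\lambda^2+\tfrac14\lambda+\tfrac{99}{20}\big)=2\lambda\big(\lambda+\tfrac14\big).
\end{align}
The roots are approximately $3.106$ and $0.197\pm1.658i$. All have real part above $1/8$, so this network has three outliers. Their sum is $7/2$, which saturates Eq.~(\ref{sumrule}).

\section{Number and arrangement of the outliers}\label{sec:count}
\subsection{Anticorrelated weights}
Equation~(\ref{line}) forces each additional pair of outliers to use up a fixed part of the sum in Eq.~(\ref{sumrule}). The resulting bound is the only restriction on the number of pairs.

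\begin{theorem}\label{t:count}
Fix $-1\le\Gamma<0$, $\mu>\sigma$, $s>0$ and an integer $r\ge0$. A degree distribution with heterogeneity $s^2$ and exactly $2r+1$ outliers exists if and only if
\begin{align}
r<\mu^2s^2/\sigma^2.
\end{align}
In particular, all degree distributions with heterogeneity $s^2$ have a single outlier if and only if $\mu s\le\sigma$.
\end{theorem}

The condition does not involve $\Gamma$. An arbitrarily weak anticorrelation allows as many outliers as a perfect one, although there is only one outlier at $\Gamma=0$. The examples consist of $r$ small classes of hubs added to a nearly homogeneous network. A class of degree $k$ produces a pair of outliers with imaginary parts close to $\pm\sigma\sqrt{|\Gamma|k/p}$.

\subsection{Prescribing the outliers}
By Theorem~\ref{t:sum}, the outliers are odd in number and lie in the right half-plane. They are also symmetric under complex conjugation. No other restriction holds for all parameter values.

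\begin{theorem}\label{t:inv}
Let $-1\le\Gamma<0$. Let $\lambda_1,\dots,\lambda_{2n-1}$ be any list of numbers with positive real parts that is invariant under conjugation, with repetitions allowed. For every sufficiently small $\sigma>0$, there are $\mu>\sigma$ and a degree distribution with $n$ atoms whose outliers are exactly $\lambda_1,\dots,\lambda_{2n-1}$.
\end{theorem}

The construction is explicit. It uses the same partial-fraction expansion as Foster's synthesis of a lossless circuit \cite{foster}, with one class of hubs for each resonator.

\subsection{Positively correlated weights}
\begin{theorem}\label{t:pos}
Fix $0<\Gamma\le1$, $\mu>\sigma$ and $s>0$, and put $T=2\mu^2(1+s^2)/\sigma^2$. For every degree distribution with heterogeneity $s^2$, the outliers are real and there are fewer than $T$ of them. Some such distribution has at least $\lfloor T\rfloor-2$ outliers. If $\mu s>\sigma$, there are such distributions with an arbitrarily large positive outlier.
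\end{theorem}

Here the count need not fall to one as $s\to0$. For $\mu=2\sigma$, for instance, six outliers are possible at any positive heterogeneity. They arise when a few very small degree classes resonate with the usual outlier and split it.

\section{Applications: what heterogeneity implies about stability}\label{sec:stab}
Let $\alpha_N$ be the largest real part of an eigenvalue of $a$. The linear system with Jacobian $a-1$ is stable when $\alpha_N<1$.

\begin{theorem}\label{t:stab}
Fix $-1\le\Gamma<0$, $\mu>\sigma$ and $s>0$, and consider degree distributions with heterogeneity $s^2$.

(a) For each of them, the bulk region lies in $\re\omega\le(1+\Gamma)\sigma\sqrt{1+s^2}$, and with high probability
\begin{align}
\mu+\frac{\Gamma\sigma^2}{\mu}<\alpha_N<\mu(1+s^2)+\frac{\Gamma\sigma^2}{\mu}.\label{range}
\end{align}

(b) For either endpoint in Eq.~(\ref{range}) and any $\delta>0$, there is a distribution for which $\alpha_N$ is within $\delta$ of that endpoint with high probability.

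(c) Put $s_c^2=2+\Gamma\sigma^2/\mu^2$. If $s^2\le s_c^2$, every non-real outlier lies strictly to the left of every real outlier. If in addition $\mu\ge\sqrt3\,\sigma$, so does the bulk region. If $s^2>s_c^2$, there is a dichotomous distribution for which, with high probability, the rightmost eigenvalues of $a$ are a complex pair bounded away from the real axis.
\end{theorem}

Under these assumptions, all degree distributions with a given $s^2$ are stable exactly when the upper endpoint is at most $1$. They are all unstable exactly when the lower endpoint is at least $1$. In between, no criterion based on $\mu$, $\sigma$, $\Gamma$ and $s^2$ can decide stability.

The lower bound in Eq.~(\ref{range}) confirms, for $\Gamma<0$ and every $s$, Baron's conclusion that heterogeneity destabilises when $\mu$ is large. By part (b), however, the effect can be arbitrarily small even when $s^2$ is very large. Part (c) shows that heterogeneity can also make the instability oscillatory, even though every link has the same positive mean weight.

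\section{Outlook}\label{sec:out}
We have assumed $\mu>\sigma$, the regime in which a homogeneous network has an outlier. Equation~(\ref{Phi}) remains valid for smaller $\mu$, but we have not found the sharp count there. For $\Gamma>0$, the gap of at most two in Theorem~\ref{t:pos} remains. For $\sigma<\mu<\sqrt3\,\sigma$, we have not excluded an oscillatory instability driven by the bulk below $s_c^2$.

Our extremal examples use widely separated degrees, and so require large networks. It would be useful to know how the bounds tighten when the ratio of the largest to the smallest degree is also fixed. This restricts the support of $\kappa$, so Eq.~(\ref{Phi}) is a natural starting point.

\clearpage
\begin{center}\Large Supplemental Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

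\section{Overview}
Section~\ref{s:rm} proves Theorem~\ref{t:rm} and is the only probabilistic part. Section~\ref{s:eq} derives Eq.~(\ref{Phi}) and decides which of its zeros are outliers. Section~\ref{s:sum} proves Theorem~\ref{t:sum} and the necessity part of Theorem~\ref{t:count}. Section~\ref{s:ex} constructs the examples for Theorems~\ref{t:count} and~\ref{t:inv}. Sections~\ref{s:pos} and~\ref{s:stab} prove Theorems~\ref{t:pos} and~\ref{t:stab}.

\section{Eigenvalues outside the bulk region}\label{s:rm}
\subsection{The self-consistent equation}
Two solutions of Eq.~(\ref{dyson}) at the same $\omega$ satisfy $A-\tilde A=\Gamma\sigma^2(A-\tilde A)\langle F\tilde F\rangle$. The Cauchy--Schwarz inequality gives $\sigma^2|\langle F\tilde F\rangle|<1$, so $A=\tilde A$. Similarly,
\begin{align}
\partial_A\big(A-\langle F\rangle\big)=1-\Gamma\sigma^2\langle F^2\rangle\neq0.\label{ift}
\end{align}
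By the implicit function theorem, $\Omega$ is open and $A$ and $B$ are analytic on it.

We record two identities that hold whenever $A=\langle F\rangle$, whatever the value of $S$. Multiply $1/F=\omega/x-\Gamma\sigma^2A$ by $xF$, or by $|F|^2$, and average. This gives
\begin{align}
A(\omega-\Gamma\sigma^2B)&=1,\label{id1}\\
\bar A+\Gamma SA&=h\omega,\qquad h\equiv\langle|F|^2/x\rangle>0.\label{id2}
\end{align}

\subsection{Comparison with a free model}
We use the following theorem of Brailovskaya and van Handel \cite{bvh}, which builds on Ref.~\cite{bbvh}. Let $X=Z_0+\sum_eZ_e$ be a $d\times d$ Hermitian matrix. Here $Z_0$ is deterministic, and the $Z_e$ are independent, centred and Hermitian, with $\|Z_e\|\le\rho$. Put $\varsigma^2=\|\E(X-Z_0)^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $X$. Let $X_{\rm free}$ be the matrix whose entries form a semicircular family with the same means and covariances. Then, with probability at least $1-2de^{-t}$, every eigenvalue of $X$ lies within
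\begin{align}
C\big[(\upsilon\varsigma)^{1/2}(\ln d)^{3/4}+\upsilon t^{1/2}+\rho^{1/3}\varsigma^{2/3}t^{2/3}+\rho t\big]\label{bvh}
\end{align}
of the spectrum of $X_{\rm free}$, where $C$ is universal.

Put $v_i=x_i/\sqrt N$ and $z=a-\mu vv^T$. The matrix $\E z$ is diagonal, with norm $O(1/N)$. For $i\ne j$, the centred entries $e_{ij}=a_{ij}-\E a_{ij}$ satisfy
\begin{align}
\E e_{ij}^2=v_iv_j[\sigma^2+O(1/p)],\qquad\E e_{ij}e_{ji}=v_iv_j[\Gamma\sigma^2+O(1/p)].
\end{align}
Entries belonging to different pairs are independent. We apply the theorem to the Hermitian dilations of $z$, of $\omega-z$, and of the bordered matrix
\begin{align}
W(\omega,f)=\begin{pmatrix}\omega-z&v\\v^T&f\end{pmatrix},\qquad f\in\mathbb C.
\end{align}
In each case $\varsigma=O(1)$, $\upsilon=O(N^{-1/2})$ and $\rho=O(p^{-1/2})$. With $t=2\ln N$, the distance (\ref{bvh}) tends to zero because $p\gg\ln^4N$. So if the free counterpart of one of these matrices has a bounded norm, or a bounded inverse, then so does the random matrix, with high probability.

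\subsection{The resolvent of the free model}
Let $\ell(e)$ be the creation operators on the full Fock space over the span of the $e_{ij}$, so that $\ell(e)^*\ell(e')=\E[ee']$. The operators $\ell(e_{ij})+\ell(e_{ij})^*$ form the required semicircular family \cite{nica}. Thus
\begin{align}
z_{\rm free}=\E z+L+M,\qquad L_{ij}=\ell(e_{ij}),\quad M_{ij}=\ell(e_{ij})^*.
\end{align}
We invert $\omega-z_{\rm free}$ by a factorisation of the kind used by Lehner \cite{lehner}. For a scalar diagonal matrix $D$, the products $MDL$, $L^*DL$ and $MDM^*$ are scalar and diagonal. Their $i$th entries are, respectively,
\begin{align}
\sum_jD_j\E e_{ij}e_{ji},\qquad\sum_jD_j\E e_{ji}^2,\qquad\sum_jD_j\E e_{ij}^2.\label{products}
\end{align}
Taking $D=1$ shows that $\|L\|$ and $\|M\|$ are bounded. Hence $\|a\|$ is bounded with high probability.

Fix $\omega\in\Omega$, and let $G$ be diagonal with $G_i=1/(\omega-\Gamma\sigma^2x_iA)$. By Eq.~(\ref{products}), $MGL={\rm diag}(\Gamma\sigma^2x_iA)+o(1)$. Therefore, in norm,
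\begin{align}
(1-MG)\,G^{-1}(1-GL)=G^{-1}-L-M+MGL=\omega-z_{\rm free}+o(1).
\end{align}
With $\Delta={\rm diag}(x_i)$, Eq.~(\ref{products}) also gives
\begin{align}
(GL)^*\Delta(GL)\le[S+o(1)]\Delta,\qquad(MG)\Delta(MG)^*\le[S+o(1)]\Delta.
\end{align}
Since $S<1$ and $\Delta^{\pm1}$ are bounded, the Neumann series for $(1-GL)^{-1}$ and $(1-MG)^{-1}$ converge, uniformly in large $N$. So $\omega-z_{\rm free}$ has the bounded inverse
\begin{align}
(\omega-z_{\rm free})^{-1}=(1-GL)^{-1}G(1-MG)^{-1}+o(1).\label{freeinv}
\end{align}

Next, $(v^TGL)^*(v^TGL)$ is a scalar matrix with diagonal entries $O(N^{-1})$ and off-diagonal entries $O(N^{-2})$. Hence $\|v^TGL\|=O(N^{-1/2})$. The same argument applied to $(MGv)(MGv)^*$ gives $\|MGv\|=O(N^{-1/2})$. Equation~(\ref{freeinv}) then yields, in norm,
\begin{align}
v^T(\omega-z_{\rm free})^{-1}v=v^TGv+o(1)=B(\omega)+o(1).
\end{align}
By the Schur complement formula, the free counterpart of $W(\omega,f)$ has a bounded inverse for every fixed $f\ne B(\omega)$.

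\subsection{Proof of Theorem~\ref{t:rm}}
Let $K\subset\Omega$ be compact and let $\delta>0$. The least singular values of $\omega-z$ and $W(\omega,f)$ are Lipschitz in $(\omega,f)$, uniformly in $N$. A finite cover therefore turns the pointwise bounds above into bounds on compact sets.

First, with high probability $\|(\omega-z)^{-1}\|$ is bounded on $K$. So $B_N(\omega)=v^T(\omega-z)^{-1}v$ satisfies $|B_N|\le C'$ on $K$, for some constant $C'$. Second, with high probability $W(\omega,f)$ is invertible whenever $\omega\in K$, $|f|\le C'$ and $|f-B(\omega)|\ge\delta$. But $W(\omega,B_N(\omega))$ is singular. It follows that $\sup_K|B_N-B|<\delta$ with high probability.

As in Ref.~\cite{tao}, we now use
\begin{align}
\det(\omega-a)=\det(\omega-z)\,[1-\mu B_N(\omega)].
\end{align}
On a compact subset of $\Omega$ without outliers, the right-hand side has no zero with high probability. This extends to closed subsets because $\|a\|$ is bounded. The count in a small disc around an outlier follows from Rouch\'e's theorem. \hfill$\square$

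\section{The outlier equation}\label{s:eq}
\subsection{The measure $\kappa$}
Let $\supp\nu\subset[x_-,x_+]$ with $x_->0$. The function $m(w)=\langle x/(w+x)\rangle$ is the Stieltjes transform of the probability measure $x\nu(dx)$, whose mean is $1+s^2$. The Nevanlinna representation of its reciprocal, familiar from Boolean convolution \cite{boolean}, is
\begin{align}
\frac1{m(w)}=w+1+s^2-\int\frac{\tau(dy)}{w+y},
\end{align}
where $\tau$ is a finite positive measure on $[x_-,x_+]$. Since $m(0)=1$, the measure $\kappa(dy)=\tau(dy)/y$ has mass $s^2$. This proves Eq.~(\ref{kappa}). If $\nu$ has $n$ atoms, then $m$ has $n-1$ zeros, and so $\kappa$ has $n-1$ atoms.

Conversely, let $\kappa$ have $n-1$ atoms in $(0,\infty)$. The function $w+H(w)$ increases between its poles and equals $1$ at $w=0$. It therefore has $n$ simple negative zeros $-x_i$, and its reciprocal is $\sum_i\pi_i/(w+x_i)$ with $\pi_i>0$. Letting $w\to\infty$ and setting $w=0$ gives $\sum_i\pi_i=\sum_i\pi_i/x_i=1$. The masses
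\begin{align}
\nu_i=\frac{\pi_i}{x_i}=\frac{1}{x_i[1+H'(-x_i)]}\label{masses}
\end{align}
at the points $x_i$ form the required degree distribution.

\subsection{Elimination of $A$}
Let $\Gamma\ne0$. For a given $\lambda$, write
\begin{align}
\xi=\lambda+\beta,\qquad w=\frac{\lambda\xi}{\mu\beta},\qquad\text{so that}\qquad\Phi=\xi-\mu H(w),\qquad w+\frac{\xi}{\mu}=\frac{\xi^2}{\mu\beta}.
\end{align}
By Eq.~(\ref{id1}), a point $\lambda\in\Omega$ is an outlier exactly when $A(\lambda)=1/\xi$. Substituting the value $A=1/\xi$ into $F$ gives
\begin{align}
F=\frac{\xi}{\mu\beta}\,\frac{x}{w+x},\qquad A-\langle F\rangle=\frac1\xi-\frac{\xi m(w)}{\mu\beta}=-\frac{m(w)\Phi(\lambda)}{\mu\xi}.\label{subst}
\end{align}
Call a zero of $\Phi$ \emph{regular} if $-w\notin\supp\nu$. At any zero, $\xi\ne0$, because $\xi=0$ gives $\Phi=-\mu$. Also $1/m(w)=\xi^2/(\mu\beta)$, which is finite and non-zero. In particular, every zero is regular when $\nu$ has finitely many atoms.

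Equation~(\ref{subst}) and the uniqueness of $A$ show that \emph{the outliers are exactly the regular zeros of $\Phi$ at which}
\begin{align}
S=\frac{\sigma^2|\xi|^2}{\mu^2\beta^2}\Big\langle\frac{x^2}{|w+x|^2}\Big\rangle<1.\label{Sroot}
\end{align}
The multiplicities also agree. Near an outlier, Eq.~(\ref{ift}) shows that $A-\langle F\rangle$ equals $A-A(\lambda)$ times a non-vanishing analytic function of $(\lambda,A)$. By Eq.~(\ref{id1}),
\begin{align}
1/\xi-A(\lambda)=-\beta A(\lambda)[1-\mu B(\lambda)]/\xi.
\end{align}
So $\Phi$ and $1-\mu B$ vanish to the same order. This order is finite, because $\Phi\sim\lambda$ at infinity in each of the four quadrants on which $w$ is non-real.

\subsection{Two formulae for $S$}
At a regular zero, multiplying Eq.~(\ref{id2}) by $|\xi|^2$ gives
\begin{align}
\xi+\Gamma S\bar\xi=h|\xi|^2\lambda.\label{id3}
\end{align}
If $\lambda$ is not real, the imaginary part gives $h|\xi|^2=1-\Gamma S$. The real part then reads $(1+\Gamma S)(\re\lambda+\beta)=(1-\Gamma S)\re\lambda$. Hence
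\begin{align}
S\,(2\re\lambda+\beta)=\sigma^2/\mu\qquad(\lambda\notin\mathbb R).\label{Scomplex}
\end{align}

If $\lambda$ is real, we use $\langle x^2/(w+x)^2\rangle=m-wm^2(1+H')$, together with $m=\mu\beta/\xi^2$ and $wm=\lambda/\xi$. We also have $\Phi'=1-(2\lambda+\beta)H'/\beta$. These give
\begin{align}
S=\frac{\sigma^2}{\mu\xi}\Big[1-\frac{\lambda H'(w)}{\beta}\Big],\qquad
\lambda\Phi'(\lambda)=\xi\Big[\frac{\mu(2\lambda+\beta)S}{\sigma^2}-1\Big]\qquad(\lambda\in\mathbb R).\label{Sreal}
\end{align}

\subsection{Reduction to finitely many degrees}\label{s:approx}
Partition $[x_-,x_+]$ into intervals of length at most $1/k$. Define $\nu_k$ by moving the mass of $\nu$ in each interval to its conditional mean. Then $\nu_k$ is a degree distribution with finitely many atoms, and its heterogeneity tends to $s^2$.

Near any outlier of $\nu$, both $\Phi$ and the expression in Eq.~(\ref{Sroot}) are uniform limits of the same functions for $\nu_k$. By Hurwitz's theorem, any finite list of outliers of $\nu$, with multiplicities, is a limit of lists of outliers of $\nu_k$.

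\section{The sum rule}\label{s:sum}
Here $\Gamma<0$, $\mu>\sigma$ and $s>0$. In particular, $0<\beta<\mu$.

\subsection{Location of the outliers}
For $\re\lambda>0$ we have $w\notin(-\infty,0]$, so $\Phi$ is analytic there and its zeros are regular. By Eq.~(\ref{Scomplex}), a non-real regular zero is an outlier exactly when
\begin{align}
2\re\lambda+\beta>\sigma^2/\mu.\label{cost}
\end{align}
This is the same condition as Eq.~(\ref{line}).

For a real outlier we have $1+\Gamma S>0$, so Eq.~(\ref{id3}) gives $\lambda\xi>0$. Hence $w>0$ and $1<H(w)<1+s^2$. Since $\xi=\mu H(w)$,
\begin{align}
\mu-\beta<\lambda<\mu(1+s^2)-\beta.\label{realrange}
\end{align}
This implies Eq.~(\ref{cost}), because $2\mu-\beta>\mu>\sigma^2/\mu$. Conversely, at any positive zero of $\Phi$ we have $\xi>\mu$ and $H'>0$. Equation~(\ref{Sreal}) then gives $S<\sigma^2/\mu^2<1$. This proves Theorem~\ref{t:sum}(a).

\subsection{Summing the zeros}
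Put $\zeta=\lambda+\beta/2$. We claim that
\begin{align}
\sum_{\rm outliers}\re\zeta\le R_\infty\equiv\mu(1+s^2)-\beta/2.\label{zsum}
\end{align}
By Eq.~(\ref{cost}), each term exceeds $\sigma^2/(2\mu)$. In view of Section~\ref{s:approx}, it is enough to treat $\nu$ with finitely many atoms. The general case, including the finiteness of the number of outliers, then follows.

Let $\kappa=\sum_{i=1}^{n-1}\kappa_i\delta_{y_i}$. Then $\Phi=\zeta-R(\zeta)$, where
\begin{align}
R(\zeta)=R_\infty-\sum_{i=1}^{n-1}\frac{\mu^2\beta\kappa_iy_i}{\zeta^2+q_i},\qquad q_i=\mu\beta y_i-\frac{\beta^2}4.\label{R}
\end{align}
Multiplying $\Phi$ by $\prod_i(\zeta^2+q_i)$ gives a monic polynomial of degree $2n-1$ with the same zeros. These zeros sum to $R_\infty$. It remains to show that the zeros that are not outliers have a non-negative sum.

Non-real zeros have $\re\zeta>0$ by Eq.~(\ref{Scomplex}). There is no real zero with $\zeta\le-\beta/2$, since there $\xi\le0$ and $H\ge1$. So the only negative contributions come from zeros $\zeta=-u$ with $0<u<\beta/2$. At such a zero $R(u)=-u$, because $R$ is even.

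The poles of $R$ divide $(0,\beta/2)$ into intervals, and $R$ is increasing on each. Each interval therefore contains at most one such $u$. The zero $-u$ is simple, as $\Phi'=1+R'(u)>0$ there.

At $\zeta=+u$ we have $\Phi=2u>0$. At the right end of the same interval, either there is a pole and $\Phi\to-\infty$, or $\zeta=\beta/2$ and $\Phi=\beta-\mu<0$. So this interval contains a zero $u'>u$. It has $\lambda<0$ and is not an outlier.

Every negative zero is thus outweighed by its own positive zero that is not an outlier. This proves Eq.~(\ref{zsum}), with equality when all $2n-1$ zeros are outliers.

\subsection{Consequences}
The function $\Phi$ is negative at $\lambda=0$ and positive at large $\lambda$, so the number of real outliers is odd. The others come in conjugate pairs. With $2r+1$ outliers in total, Eq.~(\ref{zsum}) is Eq.~(\ref{sumrule}).

Now remove one real outlier from the sum. It has $\zeta>\mu-\beta/2$ by Eq.~(\ref{realrange}), so the remaining $2r$ outliers satisfy
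\begin{align}
\sum\re\zeta<\mu s^2.
\end{align}
Keeping only one conjugate pair gives $2\re\lambda+\beta<\mu s^2$, which completes the proof of Theorem~\ref{t:sum}. Bounding each term below by $\sigma^2/(2\mu)$ gives $r<\mu^2s^2/\sigma^2$, which is the necessity part of Theorem~\ref{t:count}. \hfill$\square$

\section{Examples that attain the bounds}\label{s:ex}
We continue to assume $\Gamma<0$. In the first two subsections, $\mu>\sigma$ and $s>0$ are fixed.

\subsection{Classes of hubs}\label{s:hubs}
For $r\ge1$, put $c=s^2/r$ and
\begin{align}
\kappa=c\sum_{j=1}^r\delta_{jY},\qquad Y\to\infty.\label{hubs}
\end{align}
The corresponding degree distribution has heterogeneity exactly $s^2$.

To identify it, note that $w+H(w)\to w+1$ for bounded $w$. For $w=-jY+t$, we have $[w+H(w)]/(-jY)\to1+c/t$, locally uniformly in $t\neq0$. By Eq.~(\ref{masses}), the degrees and their masses satisfy
\begin{align}
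x_0\to1,\quad\nu_0\to1,\qquad x_j=jY+c+o(1),\quad\nu_jx_j^2\to c\quad(1\le j\le r).\label{hubdeg}
\end{align}

For bounded $\lambda$ we have $\Phi\to\lambda+\beta-\mu$. With $\eta_j=\sqrt{\mu\beta jY}$, we also have
\begin{align}
\frac{\Phi(i\eta_j+t)}{i\eta_j}\to1-\frac{\mu c}{2t+\beta},
\end{align}
locally uniformly in $t\ne-\beta/2$. Hurwitz's theorem now locates all $2r+1$ zeros of $\Phi$:
\begin{align}
\lambda_0=\mu-\beta+o(1),\qquad\lambda_j^\pm=\frac{\mu c-\beta}{2}\pm i\eta_j+o(1).\label{hubroots}
\end{align}
If $r<\mu^2s^2/\sigma^2$, then $\mu c>\sigma^2/\mu$. For large $Y$, all of these zeros satisfy Eq.~(\ref{cost}) and are outliers.

\subsection{A class of weakly connected nodes}\label{s:weak}
Take $\kappa=s^2\delta_y$ with $y\to0$. The cubic $[\lambda(\lambda+\beta)+\mu\beta y]\Phi$ tends to
\begin{align}
\lambda(\lambda+\beta)[\lambda+\beta-\mu(1+s^2)].
\end{align}
The limit has simple real roots, so the three zeros of $\Phi$ are real for small $y$. The two near $0$ and $-\beta$ violate Eq.~(\ref{realrange}). There is therefore exactly one outlier, and it tends to $\mu(1+s^2)-\beta$. This supplies the case $r=0$ and completes the proof of Theorem~\ref{t:count}. \hfill$\square$

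\subsection{Proof of Theorem~\ref{t:inv}}
For $\beta>0$, define real polynomials $P_o$ and $P_e$ of degree $n-1$ by
\begin{align}
\prod_{j=1}^{2n-1}(\zeta-\lambda_j-\beta/2)=\zeta P_o(\zeta^2)-P_e(\zeta^2).
\end{align}
The monic polynomial $\zeta P_o(\zeta^2)+P_e(\zeta^2)$ has all its zeros in the open left half-plane. By the Hermite--Biehler theorem \cite{gantmacher}, $P_o$ and $P_e$ have positive coefficients and simple, negative, interlacing zeros, of which the one nearest the origin belongs to $P_e$. Consequently
\begin{align}
\frac{P_e(u)}{P_o(u)}={\rm const}-\sum_{i=1}^{n-1}\frac{b_i}{u+q_i},\qquad b_i>0,\quad q_i>0.
\end{align}
Now set
\begin{align}
\mu=\frac\beta2+\frac{P_e(\beta^2/4)}{P_o(\beta^2/4)},\qquad\sigma^2=\frac{\mu\beta}{|\Gamma|},\qquad y_i=\frac{q_i+\beta^2/4}{\mu\beta},\qquad\kappa_i=\frac{b_i}{\mu^2\beta y_i}.
\end{align}
The function $R(\zeta)$ of Eq.~(\ref{R}) then has the same poles and residues as $P_e(\zeta^2)/P_o(\zeta^2)$. Both equal $\mu-\beta/2$ at $\zeta=\beta/2$, so they coincide. The zeros of $\Phi$ are therefore exactly $\lambda_1,\dots,\lambda_{2n-1}$.

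As $\beta\to0$, we have $\mu\to(\sum_j1/\lambda_j)^{-1}>0$ and $\sigma\to0$. So for small $\beta$ we have $\mu>\sigma$, and every $\lambda_j$ satisfies Eq.~(\ref{line}). By Theorem~\ref{t:sum}(a), these points are the outliers. (For $n=1$, Eq.~(\ref{Sreal}) gives $S=\sigma^2/\mu^2<1$ directly.) Since $\sigma$ depends continuously on $\beta$, all small values of $\sigma$ occur. \hfill$\square$

\section{Positively correlated weights}\label{s:pos}
We prove Theorem~\ref{t:pos}. Rescaling $a$, we may take $\sigma=1$. Then $\mu>1$, $\beta=-\Gamma/\mu<0$, and
\begin{align}
\Phi=\xi-\mu(1+s^2)-\mu\Gamma\int\frac{y\,\kappa(dy)}{\lambda\xi-\Gamma y}.
\end{align}

\subsection{Upper bound}
Let $\nu$ have $n$ atoms. Then $\Phi$ has $n-1$ poles with $\xi>0$ and $n-1$ poles with $\lambda<0$. It is negative at $\xi=0$ and at $\lambda=0$. Moving outwards from either point, it tends to $+\infty$ just before each pole and returns from $-\infty$ just after. It also tends to $+\infty$ as $\lambda\to+\infty$.

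This gives $n$ zeros with $\xi>0$ and $n-1$ zeros with $\lambda<0$. As there are only $2n-1$ zeros, all are real and simple. The directions of the sign changes show that $\lambda\Phi'>0$ at each of them.

At every zero we also have $\xi(2\lambda+\beta)>0$. By Eq.~(\ref{Sreal}), a zero is an outlier exactly when
\begin{align}
\lambda\Phi'(\lambda)<Q_0(\xi)\equiv2\mu\xi^2-(1-\Gamma)\xi.\label{vis}
\end{align}
Let $Q(\xi)=2\mu[\xi-(1-\Gamma)/(4\mu)]^2$, so that $Q\ge\max(Q_0,0)$. We sum the residues of $Q(\xi)/[\lambda\Phi(\lambda)]$. We use $\Phi=\beta-\mu$ at $\lambda=0$, and $\Phi=\xi-\mu(1+s^2)+O(\xi^{-2})$ at infinity. The result is
\begin{align}
\sum_{\rm zeros}\frac{Q(\xi)}{\lambda\Phi'(\lambda)}=2\mu^2s^2+\frac{Q(\mu)}{\mu-\beta}
=T-\frac{(1+\Gamma)\mu^2}{\mu^2+\Gamma}+\frac{(1-\Gamma)^2}{8(\mu^2+\Gamma)}\le T-\frac78.
\end{align}
Every term on the left is non-negative, and each outlier contributes more than $1$. So there are at most $T-7/8$ outliers. By Section~\ref{s:approx}, this bound and the reality of the outliers extend to all degree distributions.

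\subsection{Splitting the outlier}
Let $k=\lfloor T\rfloor-2$. We may assume $k\ge1$. Choose distinct real numbers $u_1,\dots,u_k$ with zero sum, and write
\begin{align}
\phi(t)=\Big[\frac1k\sum_{l=1}^k\frac1{t-u_l}\Big]^{-1}=t-\sum_{i=1}^{k-1}\frac{d_i}{t-t_i}.
\end{align}
Here the $t_i$ are real and the $d_i$ are positive. Also $\phi(u_l)=0$ and $\phi'(u_l)=k$.

Put $\xi_*=\mu(1+s^2)$ and $\lambda_*=\xi_*-\beta$. For small $\epsilon>0$, give $\kappa$ the atoms and masses
\begin{align}
y_i=\frac{(\xi_*+\epsilon t_i)(\lambda_*+\epsilon t_i)}{\Gamma},\qquad\kappa_i=\frac{\epsilon^2d_i(\xi_*+\lambda_*)}{\mu\Gamma y_i}\qquad(1\le i\le k-1).
\end{align}
Place the remaining mass $s^2-\sum_i\kappa_i$ at $y=\epsilon^2$. Then $\Phi(\lambda_*+\epsilon t)/\epsilon\to\phi(t)$ as $\epsilon\to0$, locally uniformly away from the $t_i$.

So $\Phi$ has $k$ distinct zeros tending to $\lambda_*$, and $\Phi'\to k$ at each. They satisfy Eq.~(\ref{vis}) for small $\epsilon$, because
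\begin{align}
\frac{Q_0(\xi_*)}{\lambda_*}=T-(1+\Gamma)\frac{\xi_*}{\lambda_*}>T-2\ge k.
\end{align}

\subsection{Arbitrarily large outliers}
Take $\kappa=s^2\delta_Y$ and $\eta=\sqrt{\Gamma Y}\to\infty$. Then $\Phi(\eta+t)/\eta\to1-\mu s^2/(2t+\beta)$, locally uniformly in $t\ne-\beta/2$. So there is a zero $\lambda=\eta+O(1)$, at which $\lambda\Phi'\sim2\eta^2/(\mu s^2)$ and $Q_0\sim2\mu\eta^2$. If $\mu s>1$, it satisfies Eq.~(\ref{vis}) for large $Y$. \hfill$\square$

\section{The bulk region and stability}\label{s:stab}
We return to $\Gamma<0$ and write $\omega_x=\re\omega$.

\subsection{A bound for every degree distribution}
Let $\omega_x>0$. The continuous map $A\mapsto\langle F\rangle$ sends the half-disc $\{\re A\ge0,\ |A|\le1/\omega_x\}$ into itself. By Brouwer's theorem it has a fixed point, and this fixed point has $\re A>0$. If $\omega$ is in the bulk region, it must have $S\ge1$.

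The real part of Eq.~(\ref{id2}) is $(1+\Gamma S)\re A=h\omega_x$, so $1+\Gamma S>0$. The Cauchy--Schwarz inequality gives $|A|^2\le\langle x\rangle h=h$. Therefore $\re(1/A)\ge\omega_x/(1+\Gamma S)$. Combining this with Eq.~(\ref{id1}), and using Cauchy--Schwarz again, we get
\begin{align}
\frac{\omega_xS}{1+\Gamma S}\le\sigma^2\re B\le\sigma\sqrt{(1+s^2)S}.
\end{align}
The function $(1+\Gamma S)/\sqrt S$ is decreasing. So $S\ge1$ implies
\begin{align}
\omega_x\le(1+\Gamma)\sigma\sqrt{1+s^2}.\label{bulk1}
\end{align}

\subsection{A better bound for the hub networks}
Consider the family (\ref{hubs}), and fix
\begin{align}
\alpha>(1+\Gamma)\sigma\max\big(1,\sqrt c/2\big).\label{bulk2}
\end{align}
We claim that the half-plane $\omega_x\ge\alpha$ lies in $\Omega$ for all large $Y$. Suppose not. Then there are sequences $Y\to\infty$ and $\omega$ with $\omega_x\ge\alpha$, for which the fixed point above has $S\ge1$.

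For $0\le j\le r$, put
\begin{align}
G_j=\frac1{\omega+\mu\beta x_jA},\qquad c_j=\nu_jx_j^2,\qquad S_j=\sigma^2c_j|G_j|^2.
\end{align}
Then $S=\sum_jS_j$, $|G_j|\le1/\alpha$ and $\re G_j\ge\alpha|G_j|^2$. By Eq.~(\ref{hubdeg}), $A=\sum_j\nu_jx_jG_j=G_0+o(1)$.

Take the real part of $1/G_j$ and move the $j$th term of $A$ to the other side. This gives
\begin{align}
\alpha_j\equiv\omega_x+\mu\beta x_j\sum_{k\ne j}\nu_kx_k\re G_k=(1+\Gamma S_j)\re\frac1{G_j}\le\sigma\sqrt{c_j}\,\frac{1+\Gamma S_j}{\sqrt{S_j}}.\label{alphaj}
\end{align}
The last step uses $1+\Gamma S_j>0$, which holds because $\alpha_j\ge\alpha>0$. We pass to a subsequence on which every $G_j$ converges, and on which $\omega$ is either bounded or tends to infinity.

\emph{Bounded $\omega$.} Here $1/G_0$ is bounded, so $A$ stays away from zero. Hence $G_j\to0$ for $j\ge1$, and $\lim S_0\ge1$. Equation~(\ref{alphaj}) with $j=0$ gives $\alpha\le(1+\Gamma)\sigma$, contradicting Eq.~(\ref{bulk2}).

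\emph{Unbounded $\omega$.} Here $\omega G_0\to1$, so $S_0\to0$. The identity $x_k/G_j-x_j/G_k=(x_k-x_j)\omega$, divided by $Y$, shows that at most one hub class has a non-zero limit of $G_j$. Since $S\ge1$, exactly one class $j$ does, and $\lim S_j\ge1$. For this class,
\begin{align}
1/G_j=\omega+\mu\beta x_j\nu_0x_0G_0+O(1)
\end{align}
is bounded. Together with $\omega G_0\to1$, this gives $\mu\beta x_j\nu_0x_0|G_0|^2\to1$. The $k=0$ term in $\alpha_j$ is thus at least $\alpha-o(1)$, so $\liminf\alpha_j\ge2\alpha$. Equation~(\ref{alphaj}) gives $2\alpha\le(1+\Gamma)\sigma\sqrt c$, again contradicting Eq.~(\ref{bulk2}). This proves the claim.

\subsection{Proof of Theorem~\ref{t:stab}}
Since $\mu>\sigma$, we have $(1+\Gamma)\sigma<\mu-\beta$.

(a) The bound on the bulk region is Eq.~(\ref{bulk1}). Its right-hand side is less than $(\mu-\beta)(1+s^2)$, and hence less than $\mu(1+s^2)-\beta$. By Theorem~\ref{t:sum}(c), all outliers also lie strictly to the left of $\mu(1+s^2)-\beta$. At least one outlier is real and exceeds $\mu-\beta$. Theorem~\ref{t:rm} now gives Eq.~(\ref{range}).

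(b) The networks of Section~\ref{s:weak} approach the upper endpoint. For the lower one, use Eq.~(\ref{hubs}) with $r$ so large that $c\le1$. By Eq.~(\ref{bulk2}), the bulk region lies to the left of $\mu-\beta$ for large $Y$. By Eq.~(\ref{hubroots}), so do all zeros of $\Phi$ except $\lambda_0$, which tends to $\mu-\beta$. Theorem~\ref{t:rm} gives the claim.

(c) The condition $s^2\le s_c^2$ is equivalent to $(\mu s^2-\beta)/2\le\mu-\beta$. In that case, Theorem~\ref{t:sum}(c) places every non-real outlier to the left of every real one. If also $\mu\ge\sqrt3\,\sigma$, then $s^2<2$ gives
\begin{align}
(1+\Gamma)\sigma\sqrt{1+s^2}\le(1+\Gamma)\mu\le\mu-\beta,
\end{align}
so the same holds for the bulk region.

Now let $s^2>s_c^2$, which implies $s>1$. Use Eq.~(\ref{hubs}) with $r=1$ and $c=s^2$. Since $\mu s>\sigma$, the zeros $\lambda_1^\pm$ are outliers for large $Y$. Their real part tends to $(\mu s^2-\beta)/2$, and
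\begin{align}
\frac{\mu s^2-\beta}{2}>(\mu-\beta)\max(1,s/2)>(1+\Gamma)\sigma\max(1,s/2).
\end{align}
By Eqs.~(\ref{hubroots}) and~(\ref{bulk2}), for large $Y$ they lie strictly to the right of both $\lambda_0$ and the bulk region. Fix such a $Y$. By Theorem~\ref{t:rm}, with high probability the two rightmost eigenvalues of $a$ lie in small discs around $\lambda_1^\pm$. They are complex conjugates because $a$ is real. \hfill$\square$

\end{document}
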